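\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\IF}{\boldsymbol{I}_F}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\begin{document}

\title{\textbf{A nearly uniformly most powerful robust test for linear hypotheses in logistic regression models with arbitrary covariates}}
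\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robust test of a linear hypothesis in logistic regression is constructed, and its level and power are studied in finite samples. The test keeps its nominal level for every sample size and every design when a prescribed number of observations are inserted, deleted or misclassified by an adversary. Its power is nearly optimal at all alternatives simultaneously: a competitor tailored to the design and the alternative gains at most a factor $1+\epsilon$, and an additive term proportional to the number of parameters, in the number of outliers and in the logarithm of the level. The additive term cannot be avoided. For regular designs with $o(\sqrt n)$ outliers the test statistic is asymptotically chi-square, and the test has the local power of the classical Wald test on clean data. These results strengthen the asymptotic stability under point contamination known for Wald-type tests based on the density power divergence.
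\end{abstract}

\noindent\textbf{MSC}: 62F35, 62F03, 62J12.

\noindent\textbf{Keywords}: Adversarial contamination, Clipped likelihood ratio, Linear hypothesis, Logistic regression, Robustness.

\section{Introduction}

Let $Y_1,\dots,Y_n$ be independent binary responses with
\begin{equation}
\Pr(Y_i=1)=p_i=\pi(\bx_i^T\be),\qquad \pi(s)=\frac{e^s}{1+e^s},\label{model}
\end{equation}
where $\be=(\beta_0,\dots,\beta_k)^T$ is unknown, and put $d=k+1$. Unless otherwise stated, nothing is assumed about $\be$ or about the design $\X=(\bx_1,\dots,\bx_n)^T$. Random covariates are covered by conditioning on them. Given a $d\times r$ matrix $\bM$ of rank $r$, we consider
\begin{equation}
H_0:\ \be\in\Theta_0=\{\bb\in\R^d:\bM^T\bb=\boldsymbol m\}.\label{null}
\end{equation}

Basu et al.\ (2017) test (\ref{null}) with a Wald-type statistic built on the minimum density power divergence estimator. They show that its null limit is $\chi^2_r$, and that the limit is noncentral chi-square under contiguous alternatives when a proportion of order $n^{-1/2}$ of the data is placed at one fixed point. Related asymptotic results are due to Heritier and Ronchetti (1994), Cantoni and Ronchetti (2001), Bianco and Mart\'{\i}nez (2009) and Basu et al.\ (2021); see Rieder (1994) for the optimality theory of shrinking neighborhoods. All of these concern a fixed regular model. Moreover, the conclusion of Basu et al.\ (2017) is not uniform in the outlier, since for $k\geq2$ their influence function is unbounded on the sets where $\bx^T\be$ is constant.

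Less is known for arbitrary designs. Chardon et al.\ (2026) prove that, for clean data and $n\ge d\ge3$, the worst-case upper $\alpha$-quantile of the log-likelihood ratio has order $d\log(en/d)+\log(1/\alpha)$. Baraud and Chen (2024) allow $\nu$ outliers and bound the total squared Hellinger error of an estimator by a multiple of $d\log(en/d)+\nu$. For a regular design with $\sqrt n$ outliers, this bound resolves only distances of order $n^{-1/4}$. On the side of optimality, Huber (1965) solved the robust problem for two simple hypotheses by clipping the likelihood ratio. Hoeffding (1965) showed that one multinomial test can be asymptotically optimal at all alternatives as the level tends to zero, and Saha and Ramdas (2026) obtain asymptotic instance optimality for robust sequential tests.

We use the following contamination model. An \emph{edit} of a sample is the insertion of an arbitrary pair $(\bx,y)$, the deletion of a pair, or the change of a response. The observed sample results from a clean sample (\ref{model}) by at most $\nu$ edits, which may depend on all the clean data. For a test $\phi$ with values in $[0,1]$, let $\overline\phi$ and $\underline\phi$ be its supremum and infimum over these edited samples. Its \emph{$\nu$-level} is $\sup_{\bb\in\Theta_0}E_{\bb}\overline\phi$, and its \emph{$\nu$-power} at $\be$ is $E_{\be}\underline\phi$. Given the design, $\overline\phi$ and $\underline\phi$ are functions on $\{0,1\}^n$, so they are measurable.

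Our main result is that one test has $\nu$-level at most $\alpha$ on every design and has the following property for all $\epsilon,\gamma\in(0,1)$. Suppose that
\begin{equation}
\nu'\ge(1+\epsilon)\nu+C_\epsilon L,\qquad \log\frac1{\alpha'}\ge(1+\epsilon)\log\frac1\alpha+C_\epsilon L,\label{main}
\end{equation}
where $L=d+\log(2/\gamma)$. \emph{At every alternative at which some test of $\nu'$-level $\alpha'$ has $\nu'$-power above $\gamma$, our test has $\nu$-power at least $1-\gamma$.} Neither $n$, $\X$ nor $\be$ enters (\ref{main}). The statistic differs from that of Basu et al.\ (2017), but it has the same null limit, and its limiting noncentrality on clean data is at least as large.

Section \ref{s2} introduces a clipped likelihood ratio and bounds its tail. The test and the asymptotic distribution of its statistic are given in Section \ref{s3}. Level, power and optimality are treated in Section \ref{s4}, and Section \ref{s5} contains two examples. Throughout, $C$ is an absolute constant and $C_\epsilon$ depends only on $\epsilon$. Both may change from line to line.

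\section{Clipped likelihood ratio\label{s2}}

Let $\Lambda_s(g)=\log\{1-\pi(s)+\pi(s)e^g\}$. Then $\ell(y,s,g)=yg-\Lambda_s(g)$ is the log-likelihood ratio of the predictor $s+g$ to the predictor $s$, and $\Lambda_s'(g)=\pi(s+g)$. Both $\log\pi$ and $\log\pi'$ are $1$-Lipschitz. Consequently
\begin{equation}
\Lambda_s(g)\le\pi(s)g+\pi'(s)g^2,\qquad |g|\le1,\label{up}
\end{equation}
and, for $g$ between $0$ and $t$,
\begin{align}
\pi(s+t)g-\Lambda_s(g)&=\int_0^g\{\pi(s+t)-\pi(s+z)\}\,dz\nonumber\\
&\ge\pi'(s+t)\,(|g|-1+e^{-|g|})\ge\pi'(s+t)\frac{g^2}{2+|g|}.\label{low}
\end{align}
We write $\psi_\tau(t)=\max\{-\tau,\min(t,\tau)\}$ for Huber's function.

\begin{definition}
The clipped log-likelihood ratio at $\bb\in\R^d$, with clipping constant $\tau>0$, is
\[
S_\tau(\bb)=\sup_{\bu\in\R^d}\sum_i\ell\bigl(Y_i,\bx_i^T\bb,\psi_\tau(\bx_i^T\bu)\bigr).
\]
\end{definition}

Clearly $S_\tau\geq 0$. Since $|\ell(y,s,g)|\le|g|$ and $\ell(1,s,g)-\ell(0,s,g)=g$,
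\begin{equation}
\text{one edit changes }S_\tau(\bb)\text{ by at most }\tau.\label{edit}
\end{equation}

Two standard facts will be needed.
\begin{enumerate}
\item[(F1)] Suppose that a set of vectors of $\R^n$, viewed as functions of the index, has subgraphs of VC dimension at most $d$ and is bounded coordinatewise in absolute value by $\boldsymbol f$. Then it is covered by $(2/\eta)^{Cd}$ Euclidean balls of radius $\eta\|\boldsymbol f\|$, for $0<\eta<1$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).
\item[(F2)] Suppose that a centered continuous process on $T\subset\R^n$ has sub-Gaussian increments with variance proxy $\|\bg-\bg'\|^2$. With probability at least $1-2e^{-t}$ its oscillation is at most $C\{\int_0^\infty\sqrt{\log N(T,z)}\,dz+\sqrt t\,\mathrm{diam}\,T\}$, where $N(T,z)$ is the covering number (Vershynin, 2018, Theorem 8.1.6).
\end{enumerate}

The next lemma says that, around the origin, clipped linear functions have the entropy of a space of dimension $Cd$. Its proof uses the leverage argument for uniform subsamples of Cohen et al.\ (2015) and a prior that depends on the design. For such priors in logistic regression see Qian et al.\ (2024).

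\begin{lemma}\label{entropy}
Let $\bg(\bu)=(\psi_\tau(\bx_i^T\bu))_{i\le n}$, $\rho\ge\tau\sqrt d$ and $0<\eta\le1$. Every $\eta\rho$-separated subset of $\{\bg(\bu):\|\bg(\bu)\|\le\rho\}$ has at most $(2/\eta)^{Cd}$ elements.
\end{lemma}

\begin{proof}
By scaling, take $\tau=1$. Let $\bu_1,\dots,\bu_N$ give the separated points. Put $F(\bu)=\|\bg(\bu)\|^2$, $\sigma=d/(2\rho^2)\le1/2$ and $\theta=\eta^2/64$, and choose $\zeta>0$ with $\zeta\|\bu_j\|^2\le1$ for all $j$. For $J\subset\{1,\dots,n\}$ let $\bA_J=\zeta\boldsymbol I+\sum_{i\in J}\bx_i\bx_i^T$. Define a law $P$ of $(J,\bw)$ as follows: each index enters $J$ independently with probability $\sigma$, and then $\bw\sim\mathcal N(\boldsymbol0,\bA_J^{-1})$.

Fix $\bu=\bu_j$ and let $O=\{i:|\bx_i^T\bu|>1\}$. Define $Q$ in the same way, except that the indices of $O$ never enter $J$ and $\bw$ has mean $\bu$. The Kullback--Leibler divergence of $Q$ from $P$ is
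\begin{equation}
|O|\log\frac1{1-\sigma}+\frac12E_Q\,\bu^T\bA_J\bu\le2\sigma F(\bu)+\frac12\le2d.\label{kl}
\end{equation}

We bound two expectations under $Q$. For $i\notin O$ put $h_i=\bx_i^T\bA_{J\setminus\{i\}}^{-1}\bx_i$. The variable $h_i/(1+h_i)=\bx_i^T\bA_{J\cup\{i\}}^{-1}\bx_i$ is independent of the event $\{i\in J\}$, so
\[
\sigma\sum_{i\notin O}E_Q\frac{h_i}{1+h_i}=E_Q\sum_{i\in J}\bx_i^T\bA_J^{-1}\bx_i\le d .
\]
Given $J$, the variable $\bx_i^T(\bw-\bu)$ is centered with variance at most $h_i$, and $\min(1,h_i)\le2h_i/(1+h_i)$. Hence
\[
E_QF(\bw)\le2F(\bu)+2\sum_{i\notin O}E_Q\min\{1,(\bx_i^T(\bw-\bu))^2\}\le2\rho^2+4d/\sigma=10\rho^2 .
\]
Next, any normal density is at most $1/(z\sqrt{2\pi e})$ at distance $z$ from its mean. A normal variable with mean $a$ therefore falls in $(-\theta|a|,\theta|a|)$ with probability at most $\theta$. It follows that
\[
R_{\bu}(\bw)=\sum_ig_i(\bu)^2\,1\{|\bx_i^T\bw|<\theta|\bx_i^T\bu|\}
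\]
has $Q$-expectation at most $\theta\rho^2$.

By Markov's inequality, the event $\mathcal E_j=\{F(\bw)\le40\rho^2,\ R_{\bu_j}(\bw)\le4\theta\rho^2\}$ has $Q(\mathcal E_j)\ge1/2$. The divergence (\ref{kl}) is at least $Q(\mathcal E_j)\log\{1/P(\mathcal E_j)\}-\log2$, so $P(\mathcal E_j)\ge e^{-6d}$. As $P$ does not depend on $j$, some $\bw$ belongs to at least $Ne^{-6d}$ of these events.

Fix this $\bw$, and put $f_i=\min(1,|\bx_i^T\bw|/\theta)$ and $\widetilde g_i(\bu)=\psi_{f_i}(\bx_i^T\bu)$. Then $\|\boldsymbol f\|\le\sqrt{40}\,\rho/\theta$. If $|\bx_i^T\bw|\ge\theta|\bx_i^T\bu|$ we have $\widetilde g_i(\bu)=g_i(\bu)$, and otherwise $|\widetilde g_i(\bu)-g_i(\bu)|\le|g_i(\bu)|$. Thus $\|\widetilde{\bg}(\bu_j)-\bg(\bu_j)\|\le\eta\rho/4$ whenever $\bw\in\mathcal E_j$, and the corresponding vectors $\widetilde{\bg}(\bu_j)$ are $\eta\rho/2$-separated.

For a pair $(i,s)$, the inequality $s<\widetilde g_i(\bu)$ holds for all $\bu$, for no $\bu$, or exactly when $s<\bx_i^T\bu$. The subgraphs of the $\widetilde{\bg}(\bu)$ therefore have VC dimension at most $d$. By (F1), $Ne^{-6d}\le(C/\eta^3)^{Cd}$.
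\end{proof}

We can now bound the tail of $S_\tau$ at the true parameter. Two features of the bound are essential for (\ref{main}). The coefficient of $t$ is exactly one, and the dependence on $\tau$ is linear, so that by (\ref{edit}) it costs no more than $C_0d$ additional edits.

\begin{theorem}\label{tail}
There is an absolute constant $C_0\ge1$ such that, for clean data, every design, every $\be$, and all $\tau>0$ and $t\ge0$,
\[
\Pr\nolimits_{\be}\bigl(S_\tau(\be)>t+C_0d\{\tau+\log(2+t/d)\}\bigr)\le e^{-t}.
\]
\end{theorem}

\begin{proof}
Let $0<\epsilon\le1/2$ and $B=32e^{3\tau}/\epsilon$. We shall prove that
\begin{equation}
E\exp\{(1-\epsilon)^2S_\tau(\be)\}\le B^{Cd}.\label{mgf}
\end{equation}
The theorem then follows from Markov's inequality with $\epsilon=1/(2+t/d)$, because $(1-\epsilon)^{-2}\le1+6\epsilon$ and $\epsilon t\le d$.

Replacing $(\bx_i,Y_i)$ by $(-\bx_i,1-Y_i)$ leaves $S_\tau$ unchanged, so assume that all $p_i\le1/2$. Write $\Lambda_i=\Lambda_{\bx_i^T\be}$ and $a_i(y,g)=(1-\epsilon)\{yg-\Lambda_i(g)\}$ for $|g|\le\tau$. On this interval, $0\le\Lambda_i'\le\min(1,p_ie^\tau)$ and $p_ie^{-\tau}/2\le\Lambda_i''\le p_ie^\tau$. By strong convexity,
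\begin{equation}
Ee^{a_i(Y_i,g)}=e^{\Lambda_i((1-\epsilon)g)-(1-\epsilon)\Lambda_i(g)}\le e^{-\epsilon p_ie^{-\tau}g^2/8}\le1-\epsilon p_ie^{-\tau}g^2/16.\label{slack}
\end{equation}

\emph{Step 1: subsampling.} We remove the factor $p_i$ from (\ref{slack}) by weighted case--control sampling; compare Fithian and Hastie (2014). Form a set $\mathcal I$ by keeping every $i$ with $Y_i=1$ and, independently with probability $\sigma_i=\min(1,Bp_i)$, every $i$ with $Y_i=0$. For $i\in\mathcal I$ put $A_i(g)=a_i(1,g)$ if $Y_i=1$, and $A_i(g)=a_i(0,g)/\sigma_i$ otherwise. Given the responses, $1\{i\in\mathcal I\}A_i(g)$ has mean $a_i(Y_i,g)$. By Jensen's inequality, (\ref{mgf}) follows if
\begin{equation}
E_{\mathcal I}\exp\Bigl\{(1-\epsilon)\sup_{\bu}\sum_{i\in\mathcal I}A_i(g_i(\bu))\Bigr\}\le B^{Cd},\label{cond}
\end{equation}
where $E_{\mathcal I}$ denotes expectation given $\mathcal I$.

Given $\mathcal I$, the $A_i$ are independent $1$-Lipschitz functions. Let $\omega_i=\Pr(i\in\mathcal I)\in[p_i,2Bp_i]$. The mean $m_i(g)=E_{\mathcal I}A_i(g)$ equals $(1-\epsilon)\{p_ig-\Lambda_i(g)\}/\omega_i$, so $|m_i'(g)|\le B|g|$. Also,
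\[
\omega_i\bigl(E_{\mathcal I}e^{A_i(g)}-1\bigr)=p_i\bigl(e^{a_i(1,g)}-1\bigr)+(1-p_i)\sigma_i\bigl(e^{a_i(0,g)/\sigma_i}-1\bigr).
\]
If $\sigma_i=1$ this is $Ee^{a_i(Y_i,g)}-1$. Otherwise $|a_i(0,g)|/\sigma_i\le e^\tau|g|/B\le1$, and
\[
\sigma_i\bigl(e^{a_i(0,g)/\sigma_i}-1\bigr)\le a_i(0,g)+a_i(0,g)^2/\sigma_i\le e^{a_i(0,g)}-1+\epsilon p_ie^{-\tau}g^2/32 .
\]
In both cases (\ref{slack}) gives $\omega_i(E_{\mathcal I}e^{A_i(g)}-1)\le-p_ig^2/B$, and hence
\begin{equation}
E_{\mathcal I}e^{A_i(g)}\le\exp\{-g^2/(2B^2)\}.\label{one}
\end{equation}

\emph{Step 2: covering.} From now on vectors and sums are indexed by $\mathcal I$. Put $\rho_j=2^jB\sqrt d$ and $\eta_j=4^{-j}B^{-4}$. Divide the vectors $\bg(\bu)$ into the ball $\|\bg\|\le\rho_0$ and the shells $\rho_{j-1}<\|\bg\|\le\rho_j$, $j\ge1$. By Lemma \ref{entropy}, piece $j$ is a union of at most $(2/\eta_j)^{Cd}$ cells, each within distance $\eta_j\rho_j$ of one of its points $\bg^0$. On such a cell,
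\[
\sum_i\{m_i(g_i)-m_i(g^0_i)\}\le2B\eta_j\rho_j^2\le d.
\]

Let $Z\ge0$ be the oscillation on the cell of $\sum_i(A_i-m_i)(g_i)$. Hoeffding's lemma shows that (F2) applies. By Lemma \ref{entropy} and $\log(2/\eta)\le1/\eta$, the entropy integral is at most $C\rho_j\sqrt{d\eta_j}$. Since $\rho_j\sqrt{\eta_j}\le\epsilon\sqrt d$, we have $Z\le C\epsilon(d+\sqrt{ds})$ with probability at least $1-2e^{-s}$, for every $s\geq0$. Thus $E_{\mathcal I}e^{Z/\epsilon}\le e^{Cd}$. H\"older's inequality and (\ref{one}) now give
\[
E_{\mathcal I}\exp\Bigl\{(1-\epsilon)\sup_{\rm cell}\sum_iA_i(g_i)\Bigr\}\le\exp\{Cd-\|\bg^0\|^2/(4B^2)\}\le\exp\{Cd-4^jd/16\},
\]
where for $j=0$ we enlarge $C$. The left side of (\ref{cond}) is therefore at most
\[
\sum_{j\ge0}(2\cdot4^jB^4)^{Cd}e^{Cd-4^jd/16}\le B^{Cd}\Bigl(\sum_{j\geq0}4^{Cj}e^{-4^j/16}\Bigr)^d ,
\]
and the last series converges.
\end{proof}

To describe $S_\tau$ away from the true parameter, put $e_i=Y_i-p_i$ and $v_i=p_i(1-p_i)$, and define
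\[
V_\tau(\bu)=\sum_iv_i\psi_\tau(\bx_i^T\bu)^2,\qquad
G_{\bb}(\tau)=E_{\be}\sum_i\ell\bigl(Y_i,\bx_i^T\bb,\psi_\tau(\bx_i^T(\be-\bb))\bigr).
\]

\begin{lemma}\label{basic}
The function $G_{\bb}$ is nondecreasing, and $G_{\bb}(\tau)\ge V_\tau(\be-\bb)/(2+\tau)$. For clean data, $0<\theta\le1/\tau$ and all $\bu,\bb$,
\begin{align}
\Bigl|\sum_ie_i\psi_\tau(\bx_i^T\bu)\Bigr|&\le\theta V_\tau(\bu)+S_{\theta\tau}(\be)/\theta,\label{noise}\\
S_\tau(\bb)&\ge\{1-\theta(2+\tau)\}G_{\bb}(\tau)-S_{\theta\tau}(\be)/\theta.\label{signal}
\end{align}
\end{lemma}

\begin{proof}
The statements on $G_{\bb}$ follow from (\ref{low}). For (\ref{noise}), use $\pm\theta\bu$ in the definition of $S_{\theta\tau}(\be)$ and apply (\ref{up}). For (\ref{signal}), use $\bu=\be-\bb$ in the definition of $S_\tau(\bb)$. The sum is then $G_{\bb}(\tau)+\sum_ie_i\psi_\tau(\bx_i^T\bu)$, and (\ref{noise}) applies.
\end{proof}

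\section{Test statistic for the linear hypothesis\label{s3}}

The test first forms a confidence set from a grid of clipping constants. It then maximizes a critical value over the null points of that set, as proposed by Berger and Boos (1994). Fix $0<\alpha_1<\alpha<1$ and $0<\tau_0\le1$. For $j\ge1$ put
\[
\tau_j=\frac j{\nu+C_0d},\qquad l_j=\log\frac{j(j+1)}{\alpha_1},\qquad c_j=j+l_j+C_0d\log(2+l_j/d).
\]

\begin{definition}\label{test}
Let
\[
\mathcal C=\{\bb:S_{\tau_j}(\bb)\le c_j\text{ for all }j\ge1\},\qquad T=2\inf_{\bb\in\Theta_0}S_{\tau_0}(\bb).
\]
Let $c(\bb,\X)$ be the smallest number that $T$ exceeds with probability at most $\alpha-\alpha_1$, for clean data with design $\X$ and parameter $\bb$. A star marks a quantity computed from the observed sample. The test $\phi^\ast$ accepts $H_0$ if and only if
\[
T^\ast\le c(\bb,\X^\ast)+4\tau_0\nu\quad\text{for some }\bb\in\Theta_0\cap\mathcal C^\ast .
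\]
\end{definition}

For the asymptotic statements only, we fix $k$, $\bM$, $\boldsymbol m$ and a point $\be_0\in\Theta_0$, and assume that
\begin{equation}
\lim_{R\to\infty}\limsup_n\frac1n\sum_i\|\bx_i\|^21\{\|\bx_i\|>R\}=0,\qquad\frac1n\sum_i\pi'(\bx_i^T\be_0)\bx_i\bx_i^T\to\IF,\label{reg}
\end{equation}
with $\IF$ positive definite. This holds almost surely for independent and identically distributed covariates whose second moment matrix is finite and nonsingular.

\begin{theorem}\label{limit}
Assume (\ref{reg}), $\tau_0\to0$ and $\sqrt n\,\tau_0\to\infty$. Let the true parameter satisfy $\be_n\to\be_0$ and $\ba_n=\sqrt n(\bM^T\be_n-\boldsymbol m)\to\ba$. Then, for clean data,
\[
T\overset{\mathcal L}{\longrightarrow}\chi^2_r(\Delta),\qquad\Delta=\ba^T(\bM^T\IF^{-1}\bM)^{-1}\ba .
\]
\end{theorem}

\begin{proof}
By (\ref{reg}), $\max_i\|\bx_i\|=o(\sqrt n)$ and $n^{-1}\sum_iv_i\bx_i\bx_i^T\to\IF$. Lindeberg's theorem shows that $\bxi_n=n^{-1/2}\sum_ie_i\bx_i$ converges in law to $\mathcal N(\boldsymbol0,\IF)$.

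For a large $R\geq1$, the terms of $\sum_iv_i\bx_i\bx_i^T$ with $\|\bx_i\|\le R$ already add up to at least $n\IF/2$ for large $n$. For these terms, $|\psi_\tau(\bx_i^T\bu)|\ge|\bx_i^T\bu|\min(\tau,\|\bu\|)/(R\|\bu\|)$. Hence there is $\kappa>0$ such that, for large $n$,
\begin{equation}
V_\tau(\bu)\ge\kappa n\min(\tau,\|\bu\|)^2\quad\text{for all }\tau>0\text{ and all }\bu.\label{curv}
\end{equation}

Theorem \ref{tail} gives $U=8S_{\tau_0/8}(\be_n)=O_P(1)$. Write $\bb=\be_n+\bh/\sqrt n$. Lemma \ref{basic} with $\theta=1/8$ and (\ref{curv}) yield, for all $\bh$,
\begin{equation}
S_{\tau_0}(\bb)\ge\tfrac15\kappa\min(\sqrt n\,\tau_0,\|\bh\|)^2-U.\label{far}
\end{equation}

Now let $\bh$ range over a bounded set, and put $g_i=\psi_{\tau_0}(\bx_i^T\bu)$. As $\log\pi'$ is Lipschitz, the sum defining $S_{\tau_0}(\bb)$ equals
\begin{equation}
\sum_ie_ig_i-n^{-1/2}\sum_i\{1+o(1)\}v_ig_i\,\bx_i^T\bh-\tfrac12\{1+o(1)\}V_{\tau_0}(\bu),\label{exp}
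\end{equation}
where the $o(1)$ terms are uniform in $i$, $\bh$ and $\bu$. By (\ref{noise}) and the Cauchy--Schwarz inequality, this is at most $U+O(1)-V_{\tau_0}(\bu)/4$. It vanishes at $\bu=\boldsymbol0$. By (\ref{curv}), with probability arbitrarily close to one we may therefore restrict the supremum to $\bu=\bz/\sqrt n$ with $\|\bz\|\le R'$, for a large constant $R'$.

On this range, clipping affects only the set $J=\{i:\|\bx_i\|>\sqrt n\,\tau_0/R'\}$, and $\zeta_n=n^{-1}\sum_{i\in J}\|\bx_i\|^2\to0$. With or without clipping, $J$ contributes $O(\zeta_n)$ to the last two terms of (\ref{exp}). Symmetrization and the contraction inequality bound the expected supremum of its absolute contribution to the first term by $4R'\sqrt{\zeta_n}$. So (\ref{exp}) is uniformly $\bz^T(\bxi_n-\IF\bh)-\bz^T\IF\bz/2+o_P(1)$, and
\[
2S_{\tau_0}(\bb)=(\bh-\IF^{-1}\bxi_n)^T\IF(\bh-\IF^{-1}\bxi_n)+o_P(1)
\]
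uniformly for bounded $\bh$.

The constraint $\bb\in\Theta_0$ reads $\bM^T\bh=-\ba_n$ and has bounded solutions, so $T=O_P(1)$. By (\ref{far}), the infimum may also be restricted to bounded $\bh$ with probability arbitrarily close to one. Minimizing the quadratic form gives
\[
T=(\bM^T\IF^{-1}\bxi_n+\ba_n)^T(\bM^T\IF^{-1}\bM)^{-1}(\bM^T\IF^{-1}\bxi_n+\ba_n)+o_P(1),
\]
which has the stated limit.
\end{proof}

\section{Robustness Analysis\label{s4}}

\subsection{Level under contamination}

\begin{theorem}\label{level}
For every $n$, $k$, design and $\nu$, the test $\phi^\ast$ has $\nu$-level at most $\alpha$. Moreover, with probability at least $1-\alpha_1$, the true parameter belongs to $\mathcal C^\ast$ for every choice of at most $\nu$ edits.
\end{theorem}

\begin{proof}
Since $\sum_je^{-l_j}=\alpha_1$, Theorem \ref{tail} gives $S_{\tau_j}(\be)\le c_j-\nu\tau_j$ for all $j$ with probability at least $1-\alpha_1$. By (\ref{edit}), $\be\in\mathcal C^\ast$ on this event.

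Let $\be\in\Theta_0$. The designs $\X$ and $\X^\ast$ differ by at most $\nu$ insertions and deletions. Couple clean samples on any two such designs so that their common rows have equal responses. Then (\ref{edit}) shows that $|c(\be,\X)-c(\be,\X^\ast)|\le2\tau_0\nu$. Likewise $|T-T^\ast|\le2\tau_0\nu$. The test thus accepts if, in addition, $T\le c(\be,\X)$. This fails with probability at most $\alpha-\alpha_1$.
\end{proof}

\subsection{Power under contamination}

Let $\mathrm{kl}(z,q)$ be the Kullback--Leibler divergence between Bernoulli laws with means $z$ and $q$. The relevant measure of separation is the divergence that remains after $\mu$ responses, on average, have been changed under each hypothesis.

\begin{definition}
For $\mu\ge0$, let
\[
D_\mu(\be,\bb)=\min\Bigl\{\sum_i\mathrm{kl}\bigl(z_i,\pi(\bx_i^T\bb)\bigr):\ \bz\in[0,1]^n,\ \sum_i|z_i-p_i|\le2\mu\Bigr\},
\]
and $D_\mu(\be)=\inf_{\bb\in\Theta_0}D_\mu(\be,\bb)$.
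\end{definition}

These quantities are nonincreasing in $\mu$. As in Huber (1965), the least favorable distribution is obtained by clipping.

\begin{lemma}\label{dual}
We have $D_\mu(\be,\bb)=\max_{\tau\ge0}\{G_{\bb}(\tau)-2\mu\tau\}$. For some maximizing $\tau$, the minimum is attained at $z_i=\pi(\bx_i^T\bb+g_i)$, where $g_i=\psi_\tau(\bx_i^T(\be-\bb))$.
\end{lemma}

\begin{proof}
We have $\mathrm{kl}(z,\pi(s))\ge zg-\Lambda_s(g)$, with equality at $z=\pi(s+g)$. Summing shows that $D_\mu(\be,\bb)\ge G_{\bb}(\tau)-2\mu\tau$ for every $\tau$.

For the stated $\bz$, either $z_i=p_i$, or $|g_i|=\tau$ and $(p_i-z_i)g_i\geq0$. Its divergence is therefore $G_{\bb}(\tau)-\tau\sum_i|p_i-z_i|$. The last sum decreases continuously in $\tau$ and is zero for large $\tau$. Take $\tau=0$ if the sum is already at most $2\mu$ there, and otherwise choose $\tau$ so that it equals $2\mu$.
\end{proof}

In what follows $0<\epsilon\le1$, $0<\gamma<1$ and
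\[
L=d+\log(1/\gamma)+\log(\alpha/\alpha_1).
\]
The choice $\alpha_1=\alpha/2$ gives the value of $L$ used in the Introduction.

\begin{theorem}\label{power}
There is a constant $C_\epsilon$ such that, with $A=C_\epsilon L$, the test $\phi^\ast$ has $\nu$-power at least $1-\gamma$ for every design and every $\be$ satisfying
\begin{equation}
D_{(1+\epsilon)\nu+A}(\be)\ge(1+\epsilon)\log(1/\alpha)+A.\label{sep}
\end{equation}
More precisely, with probability at least $1-\gamma$, the set $\mathcal C^\ast$ misses $\Theta_0$ for every choice of at most $\nu$ edits. This last statement holds with any subset of $\R^d$ in place of $\Theta_0$.
\end{theorem}

\begin{proof}
Put $\delta=\epsilon/3$ and $\theta_j=\delta/\{3\max(1,\tau_j)\}$. Then $\theta_j(2+\tau_j)\le\delta$ and $\theta_j\tau_j=\delta\min(1,\tau_j)/3$. By Theorem \ref{tail} and a union bound, with probability at least $1-\gamma$ we have
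\[
S_{\delta/3}(\be)\le CL,\qquad S_{\delta\tau_j/3}(\be)\le C(L+\log j)\quad\text{for all }j\geq1\text{ with }\tau_j<1.
\]
On this event, (\ref{signal}) and (\ref{edit}) give, for all $\bb$, all $j\geq1$ and all edits,
\[
S^\ast_{\tau_j}(\bb)\ge(1-\delta)G_{\bb}(\tau_j)-\nu\tau_j-C\delta^{-1}\{L(1+\tau_j)+\log j\}.
\]
Bounding logarithms by linear functions, we have
\[
C\delta^{-1}\log j\le\delta j+C_\epsilon,\qquad c_j\le(1+\delta)\{j+\log(1/\alpha)\}+C_\epsilon L .
\]
Now use $j=(\nu+C_0d)\tau_j$ and $(1+\delta)/(1-\delta)\le1+\epsilon$. For some $A_1=C_\epsilon L$ and $\mu=(1+\epsilon)\nu+A_1$, we find that $\bb\notin\mathcal C^\ast$ as soon as
\begin{equation}
G_{\bb}(\tau_j)-2\mu\tau_j>(1+\epsilon)\log(1/\alpha)+A_1\quad\text{for some }j\geq1.\label{suff}
\end{equation}

Round the maximizer in Lemma \ref{dual} up to a grid point $\tau_j$, $j\geq1$. As $G_{\bb}$ is nondecreasing, the left side of (\ref{suff}) is then at least
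\[
D_\mu(\be,\bb)-2\mu/(\nu+C_0d)\ge D_\mu(\be,\bb)-4-2A_1 .
\]
Thus (\ref{sep}) with $A=3A_1+5L$ implies (\ref{suff}) for all $\bb\in\Theta_0$.
\end{proof}

\subsection{Comparison with arbitrary tests}

The converse to Theorem \ref{power} has the same leading constants. It applies to tests that may depend on $\X$ and $\be$, and whose level is controlled only at the design $\X$.

\begin{theorem}\label{converse}
Let $\phi$ have $\nu$-level at most $\alpha$, let $\mu\ge0$, and put $A'=5\epsilon^{-1}\log(3/\gamma)$.
\begin{enumerate}
\item[(i)] If $\nu\ge(1+\epsilon)\mu+A'$ and $\log(1/\alpha)\ge(1+\epsilon)D_\mu(\be)+A'$, then the $\nu$-power of $\phi$ at $\be$ is at most $\gamma$.
\item[(ii)] In all cases, the $\nu$-power at $\be$ is at most $\alpha+\sqrt{D_\mu(\be)/2}+2\mu/(2\nu+1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $\bz\in[0,1]^n$, take independent pairs $(Y_i,Y_i')$ of Bernoulli variables with means $p_i$ and $z_i$ and with $\Pr(Y_i\ne Y_i')=|p_i-z_i|$. Let $N$ count the disagreements. If $N\le2\nu$, some response vector lies within $\nu$ changes of both $\boldsymbol Y$ and $\boldsymbol Y'$. Hence
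\begin{equation}
E_{\be}\underline\phi\le E\overline\phi(\boldsymbol Y')+\Pr(N>2\nu).\label{couple}
\end{equation}
For (ii), let $\bz$ attain $D_\mu(\be,\bb)$. Apply Pinsker's inequality to the first term and Markov's inequality to the second, and take the infimum over $\bb\in\Theta_0$.

For (i), put $l=\log(3/\gamma)>1$ and $\mu'=\mu+l/\epsilon$. Choose $\bb\in\Theta_0$ with $D_\mu(\be,\bb)\le D_\mu(\be)+1$. Let $\tau$, $g_i$ and $z_i$ be given by Lemma \ref{dual} for $D'=D_{\mu'}(\be,\bb)$. That lemma also shows that
\begin{equation}
D'+2\tau l/\epsilon=G_{\bb}(\tau)-2\mu\tau\le D_\mu(\be)+1.\label{absorb}
\end{equation}
We have $Ee^{\epsilon N}\le\exp\{2\mu'(\epsilon+\epsilon^2)\}$ and $2\nu\ge2(1+\epsilon)\mu'+l/\epsilon$. Therefore $\Pr(N>2\nu)\le e^{-l}$.

The log-likelihood ratio of the law of $\boldsymbol Y'$ to the model with parameter $\bb$, evaluated at $\boldsymbol Y'$, is $D'+\sum_i(Y_i'-z_i)g_i$. By (\ref{low}) with $t=g$, we have $\sum_iz_i(1-z_i)g_i^2\le(2+\tau)D'$. Apply Chernoff's bound with exponent $\epsilon/(2+\tau)$, using (\ref{up}). With probability at least $1-e^{-l}$, the log-likelihood ratio is at most
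\[
s=(1+\epsilon)D'+(2+\tau)l/\epsilon .
\]
By (\ref{absorb}), $s\le(1+\epsilon)D_\mu(\be)+2+2l/\epsilon\le\log(1/\alpha)-l$. A change of measure gives $E\overline\phi(\boldsymbol Y')\le\alpha e^s+e^{-l}\le2e^{-l}$. The right side of (\ref{couple}) is thus at most $3e^{-l}=\gamma$.
\end{proof}

Together, Theorems \ref{power} and \ref{converse} give the main result. Its second part expresses the comparison in terms of sample size.

\begin{theorem}\label{ump}
There is a constant $C_\epsilon$ such that the following statements hold for every design, every hypothesis (\ref{null}) and every $\be$.
\begin{enumerate}
\item[(i)] Let $\nu'$ and $\alpha'$ satisfy (\ref{main}). If some test of $\nu'$-level at most $\alpha'$ has $\nu'$-power above $\gamma$ at $\be$, then $\phi^\ast$ has $\nu$-power at least $1-\gamma$ at $\be$.
\item[(ii)] Let $\min\{\nu,\log(1/\alpha)\}\ge C_\epsilon L$. If some test of $\nu$-level at most $\alpha$ has $\nu$-power above $\gamma$ at $\be$ with $N$ replicates of the design, then $\phi^\ast$ has $\nu$-power at least $1-\gamma$ at $\be$ with any $N'\ge(1+\epsilon)N$ replicates.
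\end{enumerate}
\end{theorem}

\begin{proof}
(i) Use both theorems with $\delta=\epsilon/3$ in place of $\epsilon$, and put $\mu=(1+\delta)\nu+A$. Since $(1+\delta)^2\le1+\epsilon$, a large $C_\epsilon$ in (\ref{main}) ensures that
\[
\nu'\ge(1+\delta)\mu+A',\qquad\log(1/\alpha')\ge(1+\delta)\{(1+\delta)\log(1/\alpha)+A\}+A'.
\]
Theorem \ref{converse}(i) forces $D_\mu(\be)>(1+\delta)\log(1/\alpha)+A$, and Theorem \ref{power} applies.

(ii) Use $\delta=\epsilon/8$ instead, and choose $C_\epsilon$ so that $A$ and $A'$ are at most $\delta\min\{\nu,\log(1/\alpha)\}$. Put $\kappa=(1-\delta)/(1+\delta)$. For $N$ replicates, Theorem \ref{converse}(i) forces $D_{\kappa\nu}(\be)>\kappa\log(1/\alpha)$. The function $G_{\bb}$ is proportional to the number of replicates. By Lemma \ref{dual}, the same inequality therefore holds for $N'$ replicates with $\kappa N'/N\ge1+2\delta$ in place of $\kappa$. This implies (\ref{sep}) with $\delta$ in place of $\epsilon$.
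\end{proof}

\subsection{Contiguous alternatives}

At a fixed level and for a regular design, protection against $o(\sqrt n)$ edits has no asymptotic cost.

\begin{theorem}\label{eff}
Let the design and $\be_n$ be as in Theorem \ref{limit}, let $\alpha$ be fixed, and let $\nu=o(\sqrt n)$. Choose $\tau_0=\{(1+\nu)\sqrt n\}^{-1/2}$, and let $\alpha_1\to0$, however slowly, with $\alpha_1\ge1/n$. Then
\[
\lim_nE_{\be_n}\overline{\phi^\ast}=\lim_nE_{\be_n}\underline{\phi^\ast}=\Pr\bigl(\chi^2_r(\Delta)>\chi^2_{r,\alpha}\bigr),
\]
where $\chi^2_{r,\alpha}$ is the upper $\alpha$-quantile of $\chi_r^2$.
\end{theorem}

\begin{proof}
Theorem \ref{limit} applies, and $\tau_0\nu\to0$. Hence $T^\ast-T$ and $c(\bb,\X^\ast)-c(\bb,\X)$ tend to zero, uniformly in $\bb$ and in the edits. Applying Theorem \ref{limit} to arbitrary null sequences shows that $c(\bb,\X)\to\chi^2_{r,\alpha}$ uniformly over the $\bb\in\Theta_0$ with $\|\bb-\be_n\|\le n^{-1/4}$. It remains to show that, with probability tending to one and for all edits, $\Theta_0\cap\mathcal C^\ast$ is a nonempty subset of this ball.

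If $\|\bb-\be_n\|>n^{-1/4}$, then Lemmas \ref{basic} and \ref{dual} and (\ref{curv}), with $\tau=n^{-1/4}$, give $D_\mu(\be_n,\bb)\ge\kappa\sqrt n/3-2\mu n^{-1/4}$. Theorem \ref{power} with $\epsilon=1$ and $\gamma=1/n$ excludes all these $\bb$ from $\mathcal C^\ast$.

Next, let $\bb_n$ be the projection of $\be_n$ on $\Theta_0$. Under $\bb_n$, Theorem \ref{level} gives $\bb_n\in\mathcal C^\ast$ for all edits with probability at least $1-\alpha_1\to1$. The Kullback--Leibler divergence of the model $\be_n$ from the model $\bb_n$ is at most $\sum_i\{\bx_i^T(\be_n-\bb_n)\}^2/8=O(1)$. The same event therefore has probability tending to one under $\be_n$.
\end{proof}

\begin{remark}
On clean data, the Wald-type test of Basu et al.\ (2017) with tuning parameter $\lambda$ has noncentrality $\ba^T(\bM^T\boldsymbol\Sigma_\lambda\bM)^{-1}\ba$, where $\boldsymbol\Sigma_\lambda=\boldsymbol J_\lambda^{-1}\boldsymbol K_\lambda\boldsymbol J_\lambda^{-1}$. The matrices $\IF$, $\boldsymbol J_\lambda$ and $\boldsymbol K_\lambda$ equal $E[w^j\pi'(\boldsymbol X^T\be_0)\boldsymbol X\boldsymbol X^T]$ for $j=0,1,2$ and a scalar weight $w$. The Cauchy--Schwarz inequality gives $\boldsymbol\Sigma_\lambda\succeq\IF^{-1}$. The limiting power in Theorem \ref{eff}, which holds under the worst edits, is thus at least the limiting power of every member of that family on clean data.
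\end{remark}

\section{Examples\label{s5}}

\subsection{Random covariates without moments}

Fix $k$ and a bounded set of values of $\be$. Let the covariates be drawn independently from any law $H$ that is not concentrated on a proper subspace of $\R^d$. By compactness of the sphere and Fatou's lemma, there is $\eta>0$ such that
\[
H\{\bx:\|\bx\|\le1/\eta,\ |\bx^T\bz|\ge\eta\}\ge2\eta\quad\text{for all unit vectors }\bz.
\]
These sets form a VC class. Almost surely, for all large $n$, each of them therefore contains at least $\eta n$ covariates, and (\ref{curv}) holds with some $\kappa>0$.

If $\be$ is at distance at least $\rho\in(0,1]$ from $\Theta_0$, Lemmas \ref{basic} and \ref{dual} give $D_\mu(\be)\ge\kappa n\rho^2/3-2\mu\rho$. By Theorem \ref{power}, the $\nu$-power is at least $1-\gamma$ provided that
\[
\rho\ge C\Bigl(\sqrt{\frac{L+\log(1/\alpha)}{\kappa n}}+\frac\nu{\kappa n}\Bigr).
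\]

In the model of Basu et al.\ (2017), the contamination proportion is $\varepsilon_0/\sqrt n$ for a fixed $\varepsilon_0>0$. With probability tending to one, the data are then a clean sample with at most $\nu=\lceil2\varepsilon_0\sqrt n\,\rceil$ insertions. Take $\alpha_1=\alpha/2$. The asymptotic level is at most $\alpha$, uniformly over all contaminating distributions. Alternatives at distance a sufficiently large multiple of $(1+\varepsilon_0)/\sqrt n$ are detected with any prescribed probability, with the same uniformity.

\subsection{A polynomial design}

The term $A$ in (\ref{sep}) cannot be $o(k)$, even for one restriction and clean data. The argument uses separability, in the spirit of Cover (1965). Polynomial designs also give the lower bounds of Chardon et al.\ (2026).

Let $k\ge4$, $n=k+\lfloor k/4\rfloor$ and $\bx_i=(1,i,\dots,i^{k-1},(-1)^i)^T$. We test $\beta_k=0$ at the alternative $\be=(0,\dots,0,1)^T$. For $\bb\in\Theta_0$, the predictor $\bx_i^T\bb$ is a polynomial in $i$ with at most $k-1$ sign changes. Hence $(-1)^i\bx_i^T\bb\le0$ for at least $(n-k)/2\ge k/16$ indices. Lemma \ref{basic} gives $G_{\bb}(1)\ge\pi'(1)k/48\ge k/250$, so $D_{k/1000}(\be)\ge k/500$.

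On the other hand, a response sequence with fewer than $k$ changes is perfectly separated by such a polynomial. The point mass at this sequence is a limit of null distributions, so any test of level $\alpha$ rejects there with probability at most $\alpha$. Under $\be$, the number of changes has mean at most $0.61n<0.8k$, and each response affects it by at most two. By the bounded differences inequality, it reaches $k$ with probability at most $e^{-k/100}$. Every test of level $\alpha$ therefore has power at most $\alpha+e^{-k/100}$ at $\be$.

\section{Concluding Remarks}

Stability of level and power for linear hypotheses in logistic regression can be achieved in finite samples, for all designs and all positions of the outliers. A single test comes within a factor $1+\epsilon$ of the best attainable performance at every alternative, apart from a term proportional to the number of parameters.

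The results have some limits. At a fixed level with $\nu$ of exact order $\sqrt n$, Theorems \ref{power} and \ref{converse}(ii) do not identify the exact optimal power curve. The converse uses changes of responses, so the sharp constants refer to the edit model; under insertions alone the level and power guarantees remain valid, but optimality is not claimed. The bound $\nu$ must be supplied by the user, and the constant $C_0$ has not been evaluated. Finally, Definition \ref{test} involves nonconvex optimization, and we give no efficient algorithm or numerical study.

\end{document}
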